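\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ru}{\mathrm{u}}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\rs}{\mathrm{s}}
\newcommand{\rb}{\mathrm{b}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Robust Strong Stabilization of Infinite-dimensional Sampled-data Systems with Finitely Many Inputs}
\author{Claude}
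\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampled-data state feedback for linear systems on a Hilbert space with finitely many inputs. The semigroup is assumed to be bounded apart from a finite-dimensional part, and the control operator may be unbounded as long as the step response is H\"older continuous. We prove that some feedback achieves strong stability under all small perturbations that are smoothing of sufficiently high order if and only if the discretized plant passes a Hautus test with loss of derivatives. Under an additional matching condition, the feedback also tolerates small unbounded finite-rank perturbations defined by smooth functionals. The test fails for almost every sampling period unless the resolvent of the generator is polynomially bounded at infinity along the imaginary axis. For a particular boundary-controlled string with a Desch-Schappacher perturbation, robust strong stabilization is possible exactly when the sampling period is a rational multiple of the travel time.
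\end{abstract}

\section{Introduction}
We are concerned with the sampled-data system
\begin{equation}\label{eq:plant}
\left\{
\begin{aligned}
\dot x(t)&=(A+D)x(t)+Bu(t),\quad t\ge0;\qquad x(0)=x^0\in X,\\
u(t)&=Fx(j\tau),\quad j\tau\le t<(j+1)\tau,\ j=0,1,2,\dots,
\end{aligned}
\right.
\end{equation}
on a complex Hilbert space $X$, with input space $U=\mathbb C^m$ and sampling period $\tau>0$. Here $A$ generates a strongly continuous semigroup $(T(t))_{t\ge0}$, the control operator $B$ takes values in the extrapolation space $X_{-1}$, and $D$ is an unknown perturbation. We ask when a bounded feedback operator $F$ can be chosen so that \eqref{eq:plant} is strongly stable for all small $D$.

Exponential stability of \eqref{eq:plant} is known to be robust. Wakaiki and Yamamoto \cite{WY} proved this for bounded $B$ and two classes of unbounded perturbations, and Wakaiki \cite{W} proved it for unbounded $B$ and Desch-Schappacher perturbations. Criteria for exponential stabilizability by sampled-data controllers are given in \cite{RT,Log,LWY}. However, a feedback of finite rank does not change the essential spectrum of $T(\tau)$. For undamped strings and beams, exponential stability is therefore out of reach, and strong stability is the natural goal. The paper \cite{W} ends by proposing the study of strong stability for perturbed sampled-data systems. This is the problem we address.

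The perturbations have to be restricted at high frequencies. Indeed, if the essential spectral radius of $T(\tau)$ is one, then $D=cI$ destabilizes \eqref{eq:plant} for every $c>0$ and every $F$. In continuous time, Paunonen \cite{P11,P12} showed that polynomial stability survives finite-rank perturbations whose factors are small in the graph norms of suitable powers of the generator and its adjoint. We use smoothing perturbations of this kind, of any rank. The discrete-time theory in \cite{P15} requires the spectrum on the unit circle to be finite, whereas here it may be the whole circle. Wakaiki \cite{Wstrong,Wpoly} gave sufficient conditions under which fast sampling preserves strong or polynomial stability. Those results concern unperturbed Riesz-spectral plants with one bounded input and with finitely many eigenvalues outside a stable region.

Our aim is an exact criterion for each sampling period. We assume that the semigroup is bounded apart from a finite-dimensional part and that the step response $S(t)=\int_0^tT(s)B\,\dd s$ is H\"older continuous. No contractivity, compact resolvent or basis of eigenvectors is assumed. Theorem~\ref{thm:main} shows that three properties are equivalent:
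\begin{itemize}
\item one feedback strongly stabilizes all plants in some ball of smoothing perturbations;
\item each plant in some such ball can be steered to zero asymptotically by piecewise constant inputs, which may depend on the plant;
\item the pair $(T(\tau),S(\tau))$ passes a Hautus test with loss of derivatives.
\end{itemize}
Theorem~\ref{thm:unbounded} adds a polynomial decay rate and, under a matching condition, a class of unbounded perturbations.

For a stabilizable finite-dimensional plant, only a discrete set of sampling periods is bad \cite{KHN}. For undamped infinite-dimensional plants, the situation is reversed. If the resolvent of $A$ is not polynomially bounded at infinity along the imaginary axis, then almost every period is bad, however large $m$ is (Corollary~\ref{cor:dichotomy}). In Section~\ref{sec:string} we exhibit a string that is strongly stabilizable for all but countably many $\tau$, but robustly so only when $\tau/\pi$ is rational. In particular, the main theorem of \cite{W} is false with strong stability in place of exponential stability.

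The main difficulty is that sampling maps widely separated frequencies to nearby points of the unit circle. We use a collocated feedback \cite{Ben} whose gain decreases with the frequency. Such a feedback is dissipative only in a norm much weaker than that of $X$, and it can transfer energy between aliased modes. To obtain boundedness in $X$, we first show that the Hautus test splits the plant into finite-dimensional blocks and a polynomially stable part. We then group the blocks so that those which interact strongly receive the same gain.

Several ingredients come from earlier work. Hautus tests with frequency-dependent constants appear in \cite{Mil}, and they yield decay rates for damped contraction semigroups in continuous time \cite{CPSST}. Our energy estimate is in the spirit of Kato's smooth perturbations \cite{Kato}. The unstable modes are treated by forwarding \cite{MP}. Unbounded perturbations are removed by a similarity of the type used for multiplicative perturbations \cite[Section~III.3]{EN}, which repeatedly exploits the observation in \cite{W} that the resolvent compensates for unboundedness.

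Section~\ref{sec:pre} fixes the setting. The main results are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:ex} applies them to diagonal systems and to the string.

\paragraph*{Notation}
We write $\cL(X,Y)$ for the bounded operators from $X$ to $Y$, $\sigma(A)$ for the spectrum of $A$, and $\jb{s}:=1+|s|$. Scalars are identified with multiples of the identity. The composition of a linear functional $y$ with an operator $G$ is written $yG$. The relation $f\lesssim g$ means $f\le Cg$, where $C$ may depend on the plant, on $\tau$ and on parameters already fixed, but not on running variables or on the perturbation. We write $f\approx g$ if $f\lesssim g\lesssim f$.

\section{Preliminaries}\label{sec:pre}
\subsection{Sobolev towers and standing assumptions}
Fix $\lambda_*>0$ larger than the growth bound of $(T(t))_{t\ge0}$, and put $\Lambda:=\lambda_*-A$ and $R:=\Lambda^{-1}$. Let $(X_k)_{k\in\mathbb Z}$ be the Sobolev tower of $A$, with norms $\|x\|_k:=\|\Lambda^kx\|$; see \cite[Section~II.5]{EN}. Thus $X_k=\dom(A^k)$ for $k\ge0$. Restrictions and extensions of $A$ and $T(t)$ keep their names. Let $Y_k$ be the dual of $X_{-k}$, with norm $|y|_k:=\|y\Lambda^k\|$.

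Throughout, $B\in\cL(U,X_{-1})$. The operator $S(t):=\int_0^tT(s)B\,\dd s$ then belongs to $\cL(U,X)$; see \cite[Section~2]{W}. We make two assumptions.
\begin{itemize}
\item[(A1)] $X=X^\ru\oplus X^\rb$ with closed $T(t)$-invariant subspaces such that $\dim X^\ru<\infty$ and $(T(t))_{t\ge0}$ is uniformly bounded on $X^\rb$.
\item[(A2)] There is $\theta\in(0,1]$ such that $\|S(t)\|_{\cL(U,X)}\lesssim t^\theta$ for $0<t\le1$.
\end{itemize}
By moving the stable part of $X^\ru$ into $X^\rb$, we may assume that the eigenvalues of $A$ on $X^\ru$ have nonnegative real parts. Every $L^p$-admissible control operator with $p<\infty$ satisfies (A2) with $\theta=1/p$.

\subsection{Perturbations and solutions}
For $D\in\cL(X,X_{-1})$, let $A_D$ be the part of $A+D$ in $X$. Suppose that $A_D$ generates a semigroup $(T_D(t))_{t\ge0}$ with extrapolation space $X_{-1}$. As in \cite{W}, the solution of \eqref{eq:plant} is given by
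\[
x(j\tau+t)=\big(T_D(t)+S_D(t)F\big)x(j\tau),\quad 0\le t\le\tau,\qquad S_D(t):=\int_0^tT_D(s)B\,\dd s .
\]
This applies to Desch-Schappacher perturbations \cite{DS,W}. In particular, it applies to the balls of \emph{smoothing perturbations}
\[
\cD_K(\varepsilon):=\{D\in\cL(X_{-K},X_K):\|D\|_{\cL(X_{-K},X_K)}\le\varepsilon\},\qquad K\in\mathbb N,\ \varepsilon>0 .
\]
For $D\in\cD_K(\varepsilon)$ with $\varepsilon\le1$, the variation of constants formula gives
\begin{equation}\label{eq:TD}
\sup_{0\le t\le\tau}\|T_D(t)-T(t)\|_{\cL(X_{-K},X_K)}\lesssim\varepsilon .
\end{equation}

\begin{definition}[Strong stability]
The system \eqref{eq:plant} is \emph{strongly stable} if $\|x(t)\|\to0$ as $t\to\infty$ for every $x^0\in X$.
\end{definition}

\subsection{Three results from operator theory}
\begin{theorem}[Borichev and Tomilov \cite{BT}]\label{thm:BT}
Let $A$ generate a bounded semigroup $(T(t))_{t\ge0}$ on a Hilbert space, and let $a>0$. If $\sigma(A)\cap\ii\mathbb R=\emptyset$ and $\|(\ii\omega-A)^{-1}\|\lesssim\jb\omega^a$ for $\omega\in\mathbb R$, then $\|T(t)A^{-1}\|\lesssim(1+t)^{-1/a}$.
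\end{theorem}

\begin{theorem}[Kreiss; see {\cite[Section~4.9]{RM}}]\label{thm:Kreiss}
On a Hilbert space of dimension at most $m$, an operator whose powers are bounded by $M$ is a contraction for an equivalent inner product. The equivalence constants depend only on $m$ and $M$.
\end{theorem}

\begin{theorem}[Peller \cite{Pel}]\label{thm:Peller}
Let $T$ be a power bounded operator on a Hilbert space. Then $\|\varphi(T)\|\lesssim\log(n+2)\max_{|z|=1}|\varphi(z)|$ for all polynomials $\varphi$ of degree at most $n$.
\end{theorem}

\section{Robustness analysis of strong stability}\label{sec:main}
We abbreviate $T:=T(\tau)$ and $S:=S(\tau)$, and we set
\[
\Theta_k(y,z):=|y(z-T)|_k+\|yS\|,\qquad y\in Y_k,\ z\in\mathbb C .
\]

\begin{theorem}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}, and let $\tau>0$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] There are $F\in\cL(X,U)$, $K\in\mathbb N$ and $\varepsilon>0$ such that \eqref{eq:plant} is strongly stable for all $D\in\cD_K(\varepsilon)$.
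\item[\rm(ii)] There are $K\in\mathbb N$ and $\varepsilon>0$ with the following property. For each $D\in\cD_K(\varepsilon)$ of finite rank and each $x^0\in X$, some input that is constant on the sampling intervals makes the solution of $\dot x=(A+D)x+Bu$, $x(0)=x^0$, tend to zero.
\item[\rm(iii)] There is $k\in\mathbb N$ such that
\begin{equation}\label{eq:H}
|y|_{-k}\lesssim\Theta_k(y,z)\qquad\text{for all $y\in Y_k$ and $|z|\ge1$.}
\end{equation}
\end{itemize}
\end{theorem}

The implication (iii)$\Rightarrow$(i) is contained in the case $D_1=0$ of the next theorem.

\begin{theorem}\label{thm:unbounded}
Assume {\rm(A1)}, {\rm(A2)} and \eqref{eq:H}. Let $D_1\in\cL(\mathbb C^r,X_{-1})$, put $G_i:=R^i\int_0^\tau T(t)D_1\,\dd t$, and suppose that the matching condition
\begin{equation}\label{eq:match}
\|yG_i\|\lesssim\Theta_k(y,z)\qquad\text{for all $y\in Y_k$, $|z|\ge1$ and $1\le i\le k$}
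\end{equation}
holds. Then there are $F\in\cL(X,U)$, $K'\in\mathbb N$ and $\varepsilon,\beta>0$ such that the following is true whenever
\[
D=D_1H+D_2,\qquad \|H\|_{\cL(X_{-K'},\mathbb C^r)}\le\varepsilon,\quad D_2\in\cD_{K'}(\varepsilon).
\]
The operator $A_D$ generates a semigroup with extrapolation space $X_{-1}$, and \eqref{eq:plant} is strongly stable. Moreover, $\|x(t)\|\lesssim\|x^0\|$ for $x^0\in X$, and
\[
\|x(t)\|\lesssim(1+t)^{-\beta}\|(\lambda_*-A_D)^kx^0\|\qquad\text{for }x^0\in\dom(A_D^k).
\]
\end{theorem}

\begin{corollary}\label{cor:dichotomy}
Assume {\rm(A1)} and {\rm(A2)}, and let $\mathcal T$ be the set of $\tau>0$ for which {\rm(i)} holds. Consider the condition
\begin{itemize}
\item[\rm(P)] for some $\gamma>0$ and all large $|\omega|$, $\ii\omega\notin\sigma(A)$ and $\|(\ii\omega-A)^{-1}\|\le|\omega|^\gamma$.
\end{itemize}
If {\rm(P)} fails, then $\mathcal T$ is meagre and has Lebesgue measure zero. If {\rm(P)} holds, then either $\mathcal T$ is empty or $(0,\infty)\setminus\mathcal T$ is locally finite.
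\end{corollary}

The proofs occupy the rest of this section, where (A1) and (A2) are in force. All the statements are unaffected by passing to an equivalent inner product on $X$.

\subsection{Decomposition of the state space}
Put $h(s):=\int_0^\tau e^{st}\,\dd t$. We shall use the identity
\begin{equation}\label{eq:ident}
y\big(e^{st}-T(t)\big)=y(s-A)\int_0^te^{s(t-t')}T(t')\,\dd t',\qquad y\in Y_1,
\end{equation}
and two observations.
\begin{itemize}
\item[(O1)] A linear map of norm at most $\varepsilon$ from a finite-dimensional subspace of $Y_{-K}$ into $Y_K$ has the form $y\mapsto yD$ for some $D\in\cD_K(\varepsilon)$ of finite rank. To see this, compose it with the orthogonal projection onto the subspace and transpose.
\item[(O2)] Let (ii) hold, and let $D\in\cD_K(\varepsilon)$ have finite rank. Take a nonempty finite family of linearly independent $y_l\in Y_1$ with $y_l(A+D)=s_ly_l$, where the numbers $e^{s_l\tau}$ have a common value $z$ with $|z|\ge1$. Then $\sum_lh(s_l)y_lB\ne0$. Otherwise $y=\sum_ly_l\neq0$ satisfies $yT_D(\tau)=zy$ and $yS_D(\tau)=0$, so that $yx(j\tau)=z^jyx^0$ for every input allowed in (ii).
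\end{itemize}

\begin{lemma}\label{lem:mult}
If {\rm(ii)} or {\rm(iii)} holds, then there are $k_0\in\mathbb N$ and $c_0>0$ such that for each $\omega\in\mathbb R$, every subspace of $Y_1$ on which $\|y(\ii\omega-A)\|\le c_0\jb\omega^{-k_0}\|y\|$ has dimension at most $m$.
\end{lemma}
\begin{proof}
Let $K$ be the exponent in (ii), or the exponent $k$ in (iii). Suppose that $\|y(\ii\omega-A)\|\le\eta\|y\|$ on a subspace of dimension $m+1$, where $\jb\omega^{2K}\eta$ is small. Put $\ell:=\lambda_*-\ii\omega$. Since $\ell R-I=(A-\ii\omega)R$, we have $\|y(\ell R)^{2K}-y\|\lesssim\jb\omega^{2K}\eta\|y\|$. Hence the functionals $\tilde y:=y(\ell R)^K$ satisfy $|\tilde y|_{-K}\ge|\ell|^{-K}\|y\|/2$. They form a space of dimension $m+1$ on which
\[
|\tilde y(\ii\omega-A)|_K\le2|\ell|^{2K}\eta\,|\tilde y|_{-K}.
\]
In case (iii), choose $\tilde y\ne0$ with $\tilde yS=0$. By \eqref{eq:ident}, it violates \eqref{eq:H} at $z=e^{\ii\omega\tau}$. In case (ii), (O1) gives $D$ with $\tilde y(A+D)=\ii\omega\tilde y$ for all $\tilde y$, and a nonzero $\tilde y$ with $\tilde yB=0$ contradicts (O2). Thus we may take $k_0=2K$.
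\end{proof}

\begin{lemma}\label{lem:dec}
Suppose that {\rm(ii)} or {\rm(iii)} holds, and let $a\ge k_0$ be an integer. For an equivalent inner product on $X$, there are orthogonal decompositions into $T(t)$-invariant subspaces
\[
X=X^\ru\oplus X^\rb,\quad X^\rb=X^\rc\oplus X^\rs,\quad X^\ru=\bigoplus_{n\in\cI^\ru}X^{(n)},\quad X^\rc=\bigoplus_{n\in\cI}X^{(n)},
\]
with finite-dimensional blocks $X^{(n)}\ne\{0\}$, and there are numbers $\lambda_n$ with $\re\lambda_n\ge0$, such that the following hold for $\nu_n:=\jb{\lambda_n}$.
\begin{itemize}
\item[\rm(a)] $\tau\|(A-\lambda_n)|_{X^{(n)}}\|\le\nu_n^{-a}/100$ for all $n$, and $\sum_n\nu_n^{-a-2}<\infty$.
\item[\rm(b)] $\lambda_n\in\ii\mathbb R$ for $n\in\cI$, and $T$ is a contraction on $X^\rc$.
\item[\rm(c)] On $X^\rs$, we have $\|(\ii\omega-A)^{-1}\|\lesssim\jb\omega^a$ for $\omega\in\mathbb R$ and $\|T(t)R^{2a}\|\lesssim(1+t)^{-2}$ for $t\ge0$.
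\end{itemize}
\end{lemma}
\begin{proof}
We may assume that $X^\ru\perp X^\rb$. The blocks of $X^\ru$ are the generalized eigenspaces of $A$, with Jordan bases scaled so that (a) holds. From now on we work in $X^\rb$, where $\|T(t)\|\le M$.

1. Fix $\omega\in\mathbb R$ and put $A_\omega:=\ii\omega-A$. Let $\rho>1$ be large, depending only on $M$, and let $0<c_1\le\min\{c_0,1\}$. By Lemma~\ref{lem:mult}, the spectral subspace of the self-adjoint operator $|A_\omega^*|$ for $[0,c_0\jb\omega^{-k_0}]$ has dimension at most $m$. Hence, for one of the numbers
\[
\mu=\mu(\omega)\in\{c_1\rho^{-2i}\jb\omega^{-a}:1\le i\le m+1\},
\]
the interval $(\mu/\rho,\rho\mu)$ does not meet $\sigma(|A_\omega^*|)$.

Put $E_\omega:=\mu(\mu+A_\omega)^{-1}$, so that $\|E_\omega\|\le M$ and $A_\omega E_\omega=\mu(I-E_\omega)$. For $\|x\|=1$, split $E_\omega^*x=v'+v''$ according to the spectral subspaces of $|A_\omega^*|$ below and above $\mu$. Then
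\[
\|v''\|\le\frac{\|A_\omega^*E_\omega^*x\|}{\rho\mu}\le\frac{M+1}\rho,\qquad
\|(I-E_\omega^*)v'\|\le\frac M\mu\|A_\omega^*v'\|\le\frac{M^2}\rho .
\]
Thus $\|E_\omega-E_\omega^2\|\le2(M+1)^2/\rho$. The operator
\[
P(\omega):=\tfrac12+\big(E_\omega-\tfrac12\big)\big(I-4(E_\omega-E_\omega^2)\big)^{-1/2}
\]
is therefore a projection. It commutes with the semigroup, and $\|P(\omega)-E_\omega\|\le C_M/\rho$. We have $A_\omega=\mu(E_\omega^{-1}-I)$ on its range and $A_\omega^{-1}=\mu^{-1}E_\omega(I-E_\omega)^{-1}$ on its kernel. For large $\rho$, it follows that
\begin{equation}\label{eq:gap}
\|A_\omega|_{\ran P(\omega)}\|\le\frac\mu{100},\qquad\|(A_\omega|_{\ker P(\omega)})^{-1}\|\le\frac1{100\mu}.
\end{equation}
The same bounds hold for the adjoints, so $P(\omega)$ has rank at most $m$ by Lemma~\ref{lem:mult}.

2. By \eqref{eq:gap}, $P(\omega)$ is the Riesz projection for a set $\Sigma(\omega)$ of at most $m$ eigenvalues within distance $\mu/100$ of $\ii\omega$. The rest of the spectrum is at distance at least $100\mu$ from $\ii\omega$. Let $\mathcal J(\omega):=[\omega-\mu(\omega),\omega+\mu(\omega)]$. If $\mathcal J(\omega)$ meets $\mathcal J(\omega')$ and $\mu(\omega')\le\mu(\omega)$, then $\Sigma(\omega')\subset\Sigma(\omega)$. Hence the sets $\Sigma(\omega)$ are nested or disjoint, and each nonempty one lies in a maximal one.

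Choose one $\omega_n$, $n\in\cI$, for each nonempty maximal set. Put $\lambda_n:=\ii\omega_n$, $P_n:=P(\omega_n)$ and $X^{(n)}:=\ran P_n$. Then $P_nP_l=0$ for $n\ne l$. The intervals $\mathcal J(\omega_n)$ are disjoint and have length $\approx\nu_n^{-a}$. Integrating $\jb\omega^{-2}$ over them gives $\sum_n\nu_n^{-a-2}<\infty$.

3. Fix $i\in\mathbb Z$ and put $\eta:=\jb i^{-a}$. If $\omega_n\in[i,i+1)$ and $\omega\in\mathcal J(\omega_n)$, then \eqref{eq:gap} gives $\|P_nv\|\lesssim\eta\|(\eta+\ii\omega-A)^{-1}v\|$. We square, average over $\mathcal J(\omega_n)$ and sum. By Plancherel's theorem,
\[
\sum_{\omega_n\in[i,i+1)}\|P_nv\|^2\lesssim\eta\int_{\mathbb R}\|(\eta+\ii\omega-A)^{-1}v\|^2\dd\omega\le\pi M^2\|v\|^2 .
\]
Apply this to $v=(1+\ii\omega-A)^{-1}x$ with $\omega\in[i,i+1)$, for which $\|P_nx\|\lesssim\|P_nv\|$. Integrating in $\omega$, summing over $i$ and using Plancherel's theorem again, we obtain $\sum_n\|P_nx\|^2\lesssim\|x\|^2$.

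The same estimate holds for $P_n^*$. By duality, $\|\sum_nx_n\|^2\lesssim\sum_n\|x_n\|^2$ for $x_n\in X^{(n)}$. Thus $P:=\sum_nP_n$ converges strongly to a projection, and
\[
\|x\|^2\approx\|(I-P)x\|^2+\sum_n\|P_nx\|^2 .
\]
Put $X^\rc:=\ran P$ and $X^\rs:=\ker P$. Since $X^\rs\subset\ker P(\omega)$ for every $\omega$, (c) follows from \eqref{eq:gap}, Theorem~\ref{thm:BT} and $T(t)R^{2a}=(T(t/(2a))R)^{2a}$. Finally, we make the summands orthogonal and renorm each block by Theorem~\ref{thm:Kreiss}. This gives (b). It also gives (a) if $c_1$ is small enough in terms of $m$, $M$ and $\tau$.
\end{proof}

We write $x^\ru,x^\rb,x^\rc,x^\rs$ for the components of $x$, and $P_n$ for the projection onto $X^{(n)}$. Put $T_n:=T|_{X^{(n)}}$ and $z_n:=e^{\lambda_n\tau}$. By (a),
\begin{equation}\label{eq:Tn}
\|T_n-z_n\|\le|z_n|\nu_n^{-a}/50 .
\end{equation}
The decomposition is orthogonal in every $X_i$ and $Y_i$. For fixed $i\in\mathbb Z$, we have $\|x\|_i\approx\nu_n^i\|x\|$ and $|y|_i\approx\nu_n^i\|y\|$ for vectors and functionals supported on $X^{(n)}$. By (c), the series $\sum_{j\ge0}z^{-j-1}T^jR^{2a}$ converges in norm on $X^\rs$ for $|z|\ge1$, and its product with $z-T$ is $R^{2a}$. Hence the component $y^\rs$ of a functional $y\in Y_{2a}$ satisfies
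\begin{equation}\label{eq:ys}
\|y^\rs\|\lesssim|y(z-T)|_{2a},\qquad|z|\ge1 .
\end{equation}

\subsection{Necessity of the Hautus test}
\begin{lemma}\label{lem:nec}
Condition {\rm(ii)} implies {\rm(iii)}.
\end{lemma}
\begin{proof}
Let $K,\varepsilon$ be as in (ii), apply Lemma~\ref{lem:dec} with $a=k_0$, and put $k:=\max\{2a,3K+2\}$. Fix $y\in Y_k$ and $|z|\ge1$, and write $y_n:=yP_n$ and $\Theta:=\Theta_k(y,z)$. For a small constant $\eta\le1/5$, call $n\in\cI^\ru\cup\cI$ \emph{resonant} if
\[
\|y_n(z-T)\|<\eta\nu_n^{-2K}\|y_n\| .
\]
By \eqref{eq:ys} and orthogonality, $y$ differs from the sum of its resonant components by a functional of norm $\lesssim\Theta/\eta$.

Let $n$ be resonant. Then $|z/z_n-1|\le1/4$ by \eqref{eq:Tn}. Hence $z=e^{s_n\tau}$ for some $s_n$ with $\tau\|(s_n-A)|_{X^{(n)}}\|\le1/2$. On $X^{(n)}$, the integral in \eqref{eq:ident} with $s=s_n$ and $t=\tau$ has an inverse of norm at most $2/\tau$. Therefore
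\begin{equation}\label{eq:res}
\|y_n(s_n-A)\|\le\frac2\tau\|y_n(z-T)\| .
\end{equation}
We fix $\eta$ so small that this implies $|y_n(s_n-A)|_K\le(\varepsilon/4)|y_n|_{-K}$. By orthogonality, the linear map defined by $y_n\mapsto y_n(s_n-A)$ on the span of the resonant components has norm at most $\varepsilon/4$ from $Y_{-K}$ to $Y_K$. By (O1) and (O2), at most $m$ indices are resonant.

The zeros of $h$ are the nonzero points $s'\in(2\pi\ii/\tau)\mathbb Z$. If $\nu_n^{2K}|s_n-s'|$ were small, then $|y_n(s'-A)|_K\le\varepsilon|y_n|_{-K}$, and (O1) and (O2) applied to $y_n$ alone would give a contradiction. Hence $|s_n-s'|\gtrsim\nu_n^{-2K}$ for all zeros $s'$, and so
\begin{equation}\label{eq:hlow}
|h(s_n)|\gtrsim\nu_n^{-2K-1}.
\end{equation}
By \eqref{eq:ident} and \eqref{eq:res}, $\|y_nS-h(s_n)y_nB\|\lesssim\nu_n\|y_n(z-T)\|\lesssim\Theta$. Thus the sum $e:=\sum_lh(s_l)y_lB$ over the resonant indices satisfies $\|e\|\lesssim\Theta$.

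Fix a resonant $n$. The map $g\mapsto gB$ on $Y_{K+1}$ has a bounded right inverse on its finite-dimensional range, which contains $e$. By \eqref{eq:hlow}, there is $g\in Y_{K+1}$ with
\[
h(s_n)gB=-e,\qquad|g|_{-K}+|g(s_n-A)|_K\lesssim\nu_n^{2K+2}\Theta .
\]
Suppose that $\|y_n\|>C\nu_n^{3K+2}\Theta$ with a large constant $C$. Then
\[
|g|_{-K}+|g(s_n-A)|_K\le\min\{1/2,\varepsilon/4\}\,|y_n|_{-K}.
\]
Put $\tilde y_n:=y_n+g$, and $\tilde y_l:=y_l$ for the other resonant $l$. These functionals are linearly independent, and $\tilde y_l\mapsto\tilde y_l(s_l-A)$ has norm at most $\varepsilon$ on their span. Since $\sum_lh(s_l)\tilde y_lB=0$, this contradicts (O1) and (O2). Hence $|y_n|_{-k}\lesssim\Theta$ for each resonant $n$, and \eqref{eq:H} follows.
\end{proof}

\subsection{Construction of the feedback}
In this subsection and the next, we assume \eqref{eq:H}. Put $b:=2k+2$, choose an integer $p\ge2$ with $p\theta/4\ge k+b$, and set
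\begin{gather*}
\chi:=p^m,\qquad a:=\max\{k_0,\chi^2b\},\qquad d:=2pa+pb+2b,\\
q:=k+2\chi^2d,\qquad K:=q+2 .
\end{gather*}
We use the decomposition of Lemma~\ref{lem:dec} with this $a$.

\begin{lemma}\label{lem:levels}
We have $\sum_{n\in\cI}\nu_n^{-b}<\infty$. Moreover, let $\Omega_0>1$ be sufficiently large, and put $\Omega_{N+1}:=\Omega_N^\chi$ and $\varrho_N:=\Omega_{N+1}^{-2k-1}$. Then there are sets $\cI_N$, $N\ge1$, such that
\[
\{n\in\cI:\nu_n\le\Omega_N\}\subset\cI_N\subset\{n\in\cI:\nu_n\le\Omega_{N+1}\}
\]
and
\begin{equation}\label{eq:cut}
|z_n-z_l|>\varrho_N\quad\text{whenever }l\in\cI_N,\ \nu_l>\Omega_{N-1},\ n\in\cI\setminus\cI_N,\ \nu_n\le\nu_l^p .
\end{equation}
\end{lemma}
\begin{proof}
We claim that for large $\Omega$ and every $|z|=1$, at most $m$ indices $n\in\cI$ satisfy
\[
\Omega^{1/\chi^2}<\nu_n\le\Omega,\qquad|z_n-z|\le m\Omega^{-2k-1}.
\]
Otherwise some $y\ne0$ supported on these blocks has $yS=0$. Then $|y|_{-k}\gtrsim\Omega^{-k}\|y\|$, while \eqref{eq:Tn} gives $|y(z-T)|_k\lesssim\Omega^{-k-1}\|y\|$. This contradicts \eqref{eq:H}. By the claim, only $O(\Omega^{2k+1})$ indices satisfy $\Omega/2<\nu_n\le\Omega$, which proves the first assertion.

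Call a sequence $n_0,n_1,\dots$ of distinct indices in $\cI$ an \emph{$N$-chain} if
\[
\nu_{n_0}\le\Omega_N,\qquad\nu_{n_i}>\Omega_{N-1},\qquad\nu_{n_{i+1}}\le\nu_{n_i}^p,\qquad|z_{n_{i+1}}-z_{n_i}|\le\varrho_N .
\]
By the claim with $\Omega=\Omega_{N+1}$ and $z=z_{n_0}$, no $N$-chain has $m+1$ members. So all members of $N$-chains satisfy $\nu_n\le\Omega_{N+1}$. Let $\cI_N$ consist of these members and of all $n$ with $\nu_n\le\Omega_N$. If \eqref{eq:cut} failed, then $n$ could be appended to an $N$-chain ending at $l$, contrary to $n\notin\cI_N$.
\end{proof}

Put $\cI_0:=\emptyset$. We call $\cI_N\setminus\cI_{N-1}$ the $N$th \emph{level} and denote by $\Pi_N$ the projection onto its blocks. For $N\ge2$, its members satisfy $\Omega_{N-1}<\nu_n\le\Omega_{N+1}$. Define a weight on $X^\rc$ by
\[
W:=\sum_{N\ge1}w_N\Pi_N,\qquad w_N:=\Omega_{N+1}^{-d}.
\]
It commutes with $T^\rc:=T|_{X^\rc}$, and
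\begin{equation}\label{eq:w}
\nu_n^{-\chi^2d}\lesssim w_N\le\nu_n^{-d}\qquad\text{for $n$ in level $N$.}
\end{equation}

Let $S^\ru$ and $S^\rc$ be the components of $S$. By \eqref{eq:H}, the finite-dimensional pair $(T|_{X^\ru},S^\ru)$ is controllable. Choose $F^\ru\in\cL(X^\ru,U)$ such that $\Delta^\ru:=T|_{X^\ru}+S^\ru F^\ru$ is nilpotent, and extend $F^\ru$ by zero on $X^\rb$. By \eqref{eq:Tn}, $T^\rc$ is invertible. The finite sum
\[
L:=\sum_{i\ge0}(T^\rc)^{-i-1}S^\rc F^\ru(\Delta^\ru)^i
\]
solves $T^\rc L=S^\rc F^\ru+L\Delta^\ru$. Hence the operator $\Phi x:=W(x^\rc+Lx^\ru)$ satisfies $\Phi(T+SF^\ru)=T^\rc\Phi$. Put $\Gamma:=\Phi S$, take $\kappa>0$ with $\kappa\|\Gamma\|^2\le1/2$, and define
\begin{equation}\label{eq:F}
F:=F^\ru-\kappa\Gamma^*T^\rc\Phi .
\end{equation}
Both $\Phi$ and $F$ vanish on $X^\rs$, and they are bounded on $X_{-k}$ by \eqref{eq:w}. The closed-loop operator $\Delta:=T+SF$ satisfies
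\[
\Phi\Delta=Q\Phi,\qquad Q:=(I-\kappa\Gamma\Gamma^*)T^\rc,\qquad\|Q\|\le1 .
\]

\subsection{Perturbations of the closed-loop operator}
We call $G\in\cL(\mathbb C^{r'},X)$ \emph{matched} if
\[
\|yG\|\lesssim\Theta_k(y,z)\quad(y\in Y_k,\ |z|\ge1),\qquad\|(T(t)-I)G\|\lesssim t^\theta\quad(0<t\le1).
\]
The operator $S$ is matched by (A2), because $(T(t)-I)S=(T-I)S(t)$. Fix a matched $G$ whose first $m$ columns form $S$, and define
\[
V(g',g''):=Gg'+g''\quad\text{on }\mathbb C^{r'}\times X_k,\qquad\cO x:=(Fx,R^qx)\quad\text{on }X .
\]
By \eqref{eq:H}, $\|yV\|\lesssim\Theta_k(y,z)$. We study the operators
\begin{equation}\label{eq:E}
\widetilde\Delta=\Delta+GE'+E'',\qquad\text{where }\|E'x\|+\|E''x\|_K\le\varepsilon_0\|\cO x\|\text{ for all }x\in X,
\end{equation}
with linear maps $E'$ and $E''$. We prove an energy estimate in weak norms, then a regularity estimate, and finally boundedness in $X$.

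\begin{lemma}\label{lem:energy}
If $\varepsilon_0\in(0,1]$ is sufficiently small, then every solution of $x_{j+1}=\widetilde\Delta x_j+Vg_j$ satisfies
\begin{equation}\label{eq:energy}
\sup_j\|\Phi x_j\|^2+\sum_j\|\cO x_j\|^2\lesssim\|\Phi x_0\|^2+\|x_0^\ru\|^2+\|x_0^\rs\|^2+\sum_j\|g_j\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $V_1:=\Phi V$. For $\xi\in X^\rc$ and $|z|=1$, the functional $y:=\langle\Phi\,\cdot\,,\xi\rangle\in Y_k$ satisfies
\[
\|yS\|=\|\Gamma^*\xi\|,\qquad y(z-T)=\langle\Phi\,\cdot\,,(\bar z-Q^*)\xi\rangle+(yS)F .
\]
Also, $\|Q^*\xi\|^2\le\|\xi\|^2-\kappa\|\Gamma^*\xi\|^2$. The bound on $\|yV\|$ therefore gives
\begin{equation}\label{eq:pos}
\|V_1^*\xi\|^2\lesssim\|(\bar z-Q^*)\xi\|^2+\|\xi\|^2-\|Q^*\xi\|^2=2\re\langle(I-\bar zQ)\xi,\xi\rangle .
\end{equation}

First let $\widetilde\Delta=\Delta$. Then $\xi_j:=\Phi x_j$ satisfies $\xi_{j+1}=Q\xi_j+V_1g_j$. Inserting $\xi=\sum_{j\le j_0}\bar z^j\xi_j$ in \eqref{eq:pos} and integrating over the unit circle, we obtain
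\[
\sum_{j\le j_0}\|V_1^*\xi_j\|^2\lesssim\|\xi_0\|^2+\sum_{j<j_0}\|g_j\|\,\|V_1^*\xi_{j+1}\| .
\]
Since $\|Q\|\le1$, we also have $\|\xi_{j+1}\|^2\le\|\xi_j\|^2+2\|g_j\|\,\|V_1^*\xi_{j+1}\|$. Hence $\sup_j\|\xi_j\|^2$ and $\sum_j\|V_1^*\xi_j\|^2$ are bounded by a multiple of the right-hand side of \eqref{eq:energy}.

It remains to pass from $V_1^*\xi_j$ to $\cO x_j$. By the definition of $V$ and \eqref{eq:w},
\begin{equation}\label{eq:obs}
\|\Gamma^*\xi_j\|\le\|V_1^*\xi_j\|,\qquad\|x_j^\rc+Lx_j^\ru\|_{-q}\lesssim\|W\xi_j\|_{-k}\lesssim\|V_1^*\xi_j\| .
\end{equation}
Put $v_j:=(F-F^\ru)x_j$. Then
\begin{align*}
(I-\kappa\Gamma^*\Gamma)v_j&=-\kappa\Gamma^*(\xi_{j+1}-V_1g_j),\\
x_{j+1}^\ru&=\Delta^\ru x_j^\ru+(Sv_j+Vg_j)^\ru,\\
x_{j+1}^\rs&=Tx_j^\rs+(SFx_j+Vg_j)^\rs .
\end{align*}
These equations give the required $\ell^2$-bounds successively for $v_j$, for $x_j^\ru$ and $Fx_j$, and for $R^qx_j^\rs$. The last step uses Lemma~\ref{lem:dec}(c), $q\ge2a$ and Young's inequality. Together with \eqref{eq:obs}, this proves \eqref{eq:energy} for $\Delta$.

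In the general case, apply this result to the forcing $g_j+(E'x_j,E''x_j)$, cut off after finitely many steps. For small $\varepsilon_0$, the extra term $C\varepsilon_0^2\sum_j\|\cO x_j\|^2$ is absorbed by the left-hand side.
\end{proof}

We fix such an $\varepsilon_0$. On $X^\rb$, define the mollifiers
\[
M_t:=I-\big(I-(I-tA)^{-q}\big)^K,\qquad0<t\le1 .
\]
They are uniformly bounded, commute with the semigroup, and tend strongly to $I$ as $t\downarrow0$. Moreover,
\begin{equation}\label{eq:moll}
\|M_t\Lambda^i\|\lesssim t^{-i}\ \ (0\le i\le q),\qquad\|(I-M_t)R^K\|\lesssim t^K,\qquad\|(I-M_t)(Vg)^\rb\|\lesssim t^\theta\|g\| .
\end{equation}
Indeed, $M_t$ contains the factor $(I-tA)^{-q}$, and $I-M_t$ contains $K$ factors
\[
I-(I-tA)^{-1}=-tA(I-tA)^{-1}=\int_0^\infty e^{-s}\big(I-T(ts)\big)\dd s .
\]

\begin{lemma}\label{lem:smooth}
Let $x_j:=\widetilde\Delta^jVg$ with $\|g\|\le1$, and put $\beta:=\theta/(2\theta+4q)$. For all $j\ge0$, $0<t\le1$ and $\Omega\ge1$,
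\begin{equation}\label{eq:smooth}
\|(I-M_t)x_j^\rb\|\lesssim t^{\theta/2},\qquad\Big\|\sum_{n\in\cI,\ \nu_n>\Omega}P_nx_j\Big\|\lesssim\Omega^{-\theta/4}.
\end{equation}
Moreover, $\sum_j\|x_j\|^{1/\beta}\lesssim1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:energy}, $\sum_j\|\cO x_j\|^2\lesssim1$. The same lemma shows that convolution with $(\cO\widetilde\Delta^jV)_{j\ge0}$ is bounded on $\ell^2$. Its transfer function is therefore bounded, and so $\|\sum_j\zeta^j\cO x_j\|\lesssim1$ for $|\zeta|<1$. We have
\[
x_{j+1}=Tx_j+Gf_j'+f_j'',\qquad f_j':=(Fx_j,0)+E'x_j,\quad f_j'':=E''x_j .
\]
By \eqref{eq:E}, $f_j'$ is the image of $\cO x_j$ under a linear map of norm at most $2$. Hence
\begin{equation}\label{eq:f}
\sup_{|\zeta|<1}\Big\|\sum_j\zeta^jf_j'\Big\|\lesssim1,\qquad\sum_j\|f_j''\|_K^2\lesssim1 .
\end{equation}

Let $\Psi_tx:=(M_{t/2}-M_t)x^\rb$ and $\ell:=\lceil t^{-2q-2}\rceil$. If $j\ge\ell$, choose $j_0\in(j-\ell,j]$ with $\|x_{j_0}\|_{-q}\lesssim\ell^{-1/2}$. Otherwise put $j_0:=0$. In both cases, $\|\Psi_tx_{j_0}\|\lesssim t^\theta$ by \eqref{eq:moll}. Now
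\[
\Psi_tx_j=T^{j-j_0}\Psi_tx_{j_0}+\sum_{i=j_0}^{j-1}T^{j-1-i}\Psi_tGf_i'+\sum_{i=j_0}^{j-1}T^{j-1-i}\Psi_tf_i'' .
\]
The last sum has norm $\lesssim t^K\ell^{1/2}\lesssim t$.

The middle sum consists of $r'$ terms $\varphi(T)\Psi_tGe$, where $e$ is a coordinate vector. The coefficients of the polynomial $\varphi$ are at most $\ell$ consecutive values of a coordinate of $f_i'$, in reverse order. By \eqref{eq:f} and the $L^1$-bound for the Dirichlet kernel, $\max_{|z|=1}|\varphi(z)|\lesssim\log(\ell+1)$. Theorem~\ref{thm:Peller} on $X^\rb$ and \eqref{eq:moll} now give
\[
\|\Psi_tx_j\|\lesssim t^\theta\log^2(2/t)\lesssim t^{\theta/2}.
\]
Summing over $t,t/2,t/4,\dots$ proves the first estimate in \eqref{eq:smooth}.

It follows that $\|x_j\|\lesssim t^{\theta/2}+t^{-q}\|x_j\|_{-q}$. Optimizing in $t$ gives $\|x_j\|\lesssim\|x_j\|_{-q}^{2\beta}$, which proves the last assertion. Finally, the second norm in \eqref{eq:smooth} is
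\[
\lesssim t^{\theta/2}+\Omega^{-1}\|M_tx_j^\rb\|_1\lesssim t^{\theta/2}+(\Omega t)^{-1},
\]
and we take $t=\Omega^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:bounded}
For every operator \eqref{eq:E}, we have $\sup_j\|\widetilde\Delta^j\|\lesssim1$, and $\widetilde\Delta^j\to0$ strongly. Moreover, $\|\widetilde\Delta^jx\|\lesssim(1+j)^{-\beta}\|x\|_k$ for $x\in X_k$.
\end{lemma}
\begin{proof}
Put $\Xi:=\widetilde\Delta-T$. Since $\Xi x=Vg$ for some $g$ with $\|g\|\lesssim\|\cO x\|$, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:Xi}
\sup_{j\ge0}\|\widetilde\Delta^j\Xi x\|\lesssim\|\cO x\|,\qquad x\in X .
\end{equation}

1. The space $X^\ru\oplus\ran\Pi_1$ is a finite-dimensional subspace of $X_k$, so the powers are bounded on it by Lemma~\ref{lem:smooth}. For $x\in X^\rs$, we use
\[
\widetilde\Delta^jx=T^jx+\sum_{i<j}\widetilde\Delta^{j-1-i}\Xi T^ix .
\]
Here $\|\cO T^ix\|=\|R^qT^ix\|\lesssim(1+i)^{-2}\|x\|$. By \eqref{eq:Xi}, the powers are bounded on $X^\rs$.

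2. Let $N\ge2$, let $x\in\ran\Pi_N$ be a unit vector, and put $x_j:=\widetilde\Delta^jx$. Lemma~\ref{lem:energy} and $\|x_j^\ru\|\lesssim\|\cO x_j\|$ yield
\begin{equation}\label{eq:level}
\|\cO x_j\|+\|x_j^\ru\|+\|Wx_j^\rc\|\lesssim w_N .
\end{equation}
In particular, $\|\Pi_N\widetilde\Delta^j\Pi_N\|\lesssim1$.

3. Suppose in addition that $x$ lies in a single block $X^{(l)}$, and write $\nu:=\nu_l\le\Omega_{N+1}$. We claim that
\begin{equation}\label{eq:off}
\|(I-\Pi_N)x_j\|\lesssim\nu^{-b}.
\end{equation}
Since $\|x\|_k\approx\nu^k$, the estimates \eqref{eq:smooth} hold with an extra factor $\nu^k$. We treat the components of $(I-\Pi_N)x_j$ in turn.

By \eqref{eq:level}, the component in $X^\ru$ is $\lesssim w_N\le\nu^{-d}$, and the component in the lower levels is $\lesssim w_N/w_{N-1}\le\Omega_{N+1}^{-d/2}\le\nu^{-b}$. By \eqref{eq:smooth}, the component in the blocks with $\nu_n>\nu^p$ is $\lesssim\nu^{k-p\theta/4}\le\nu^{-b}$.

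In $X^\rs$, we have $x_{j+1}^\rs=Tx_j^\rs+(\Xi x_j)^\rs$ and $x_0^\rs=0$. Hence $\|x_j^\rs\|_{-2a}\lesssim w_N$. Taking $t=\nu^{-p}$ in \eqref{eq:moll} and \eqref{eq:smooth}, we obtain
\[
\|x_j^\rs\|\lesssim\nu^{k-p\theta/2}+\nu^{2pa-d}\lesssim\nu^{-b}.
\]

There remain the blocks $n\in\cI\setminus\cI_N$ with $\nu_n\le\nu^p$. Since $\widetilde\Delta=T+\Xi$ commutes with its powers, the operator $Z:=P_n\widetilde\Delta^j|_{X^{(l)}}$ satisfies
\[
T_nZ-ZT_l=P_n\big(\widetilde\Delta^j\Xi-\Xi\widetilde\Delta^j\big)\big|_{X^{(l)}} .
\]
The right-hand side has norm $\lesssim w_N$ by \eqref{eq:Xi} and \eqref{eq:level}. The left-hand side has norm at least $\varrho_N\|Z\|/2$ by \eqref{eq:cut} and \eqref{eq:Tn}, because $\nu_n^{-a},\nu_l^{-a}\le\Omega_{N-1}^{-a}\le\varrho_N$. Thus $\|Z\|\lesssim w_N/\varrho_N\le\nu^{2k+1-d}$. By Lemma~\ref{lem:levels}, there are $O(\nu^{pb})$ such blocks, so their total contribution is $\lesssim\nu^{-b}$. This proves \eqref{eq:off}.

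4. On the levels $N\ge2$, the operator $\widetilde\Delta^j$ is the orthogonal sum of the operators $\Pi_N\widetilde\Delta^j\Pi_N$ plus a remainder. By \eqref{eq:off}, the remainder has norm $\lesssim\sum_l\nu_l^{-b}<\infty$. Hence $\sup_j\|\widetilde\Delta^j\|\lesssim1$. For $x\in X_k$, Lemma~\ref{lem:smooth} now gives
\[
(j+1)\|\widetilde\Delta^jx\|^{1/\beta}\lesssim\sum_{i\le j}\|\widetilde\Delta^ix\|^{1/\beta}\lesssim\|x\|_k^{1/\beta}.
\]
Strong convergence follows because $X_k$ is dense in $X$.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Let $F$ be given by \eqref{eq:F}, and put $n:=K+1$ and $K':=2K+1$. Since $G_i\in\cL(\mathbb C^r,X_i)$, the inequality in \eqref{eq:match} holds for $i>k$ as well, by \eqref{eq:H}. Hence $G:=[S,G_1,\dots,G_n]$ is matched.

The perturbation $D$ has norm $O(\varepsilon)$ in $\cL(X_{-K'},X_{-1})$. Define
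\[
J:=R^n(\Lambda-D)^n=(I-R^nD\Lambda^{n-1})\cdots(I-R^2D\Lambda)(I-RD),\qquad\widetilde D:=R^nD\Lambda^n .
\]
Each factor differs from $I$ by an operator of norm $O(\varepsilon)$ in $\cL(X_{-K},X)$. For small $\varepsilon$, $J$ is therefore invertible on each of $X_{-K},\dots,X_{-1},X$, and $\|J^{-1}-I\|_{\cL(X_{-K},X)}\lesssim\varepsilon$. Also, $\widetilde D\in\cD_K(C\varepsilon)$. On $X$, we have
\[
J(\Lambda-D)=R^n(\Lambda-D)\Lambda^nJ=(\Lambda-\widetilde D)J .
\]
Thus $A_D=J^{-1}A_{\widetilde D}J$ generates a semigroup with extrapolation space $X_{-1}$. The function $Jx(t)$ solves the sampled-data system with data $A+\widetilde D$, $JB$ and $FJ^{-1}$.

By telescoping,
\[
JB=B-\sum_{i=1}^nR^iD(\Lambda-D)^{i-1}B .
\]
Inserting $D=D_1H+D_2$ and using \eqref{eq:TD}, we find
\[
\int_0^\tau T_{\widetilde D}(t)JB\,\dd t=S+\sum_{i=1}^nG_ic_i+S'' .
\]
Here the matrices $c_i:=-H(\Lambda-D)^{i-1}B$ and the operator $S''\in\cL(U,X_K)$ have norm $O(\varepsilon)$. Moreover, $\|FJ^{-1}x-Fx\|\lesssim\varepsilon\|x\|_{-K}\lesssim\varepsilon\|\cO x\|$. For small $\varepsilon$, the closed-loop operator
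\[
T_{\widetilde D}(\tau)+\Big(S+\sum_{i=1}^nG_ic_i+S''\Big)FJ^{-1}
\]
therefore has the form \eqref{eq:E}, and Lemma~\ref{lem:bounded} applies to it. The assertions follow because $\|x(j\tau+t)\|\lesssim\|x(j\tau)\|$ for $0\le t\le\tau$ and
\[
\|Jx^0\|_k\approx\|(\Lambda-\widetilde D)^kJx^0\|\approx\|(\lambda_*-A_D)^kx^0\|,\qquad x^0\in\dom(A_D^k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (i) implies (ii). Lemma~\ref{lem:nec} gives (ii)$\Rightarrow$(iii), and Theorem~\ref{thm:unbounded} with $D_1=0$ gives (iii)$\Rightarrow$(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
1. Suppose that (P) fails. Choose real $\omega_j$ with $|\omega_1|\ge2$, $|\omega_{j+1}|\ge|\omega_j|+1$ and $\|(\ii\omega_j-A)^{-1}\|\ge|\omega_j|^j$, where the norm is infinite on the spectrum. By Weyl's metric theorem \cite[Section~1.4]{KN}, the points $\zeta_j:=e^{\ii\omega_j\tau}$ are dense in the unit circle for almost every $\tau$. These $\tau$ form a $G_\delta$ set, whose complement is therefore null and meagre. We show that no such $\tau$ belongs to $\mathcal T$.

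Otherwise \eqref{eq:H} holds and Lemma~\ref{lem:dec} applies. The resolvent on $X^\rs$ is polynomially bounded. Hence, for each large $j$, some block carries a unit functional $y_j$ with $\|y_j(\ii\omega_j-A)\|\lesssim|\omega_j|^{-j}$. By (a), this block has $\nu_n\approx|\omega_j|$. Starting from a large $j_0$, choose $j_0<j_1<\dots<j_m$ with distinct blocks and
\[
|\zeta_{j_{i+1}}-\zeta_{j_i}|\le|\omega_{j_i}|^{-j_i}.
\]
For $z:=\zeta_{j_m}$, the identity \eqref{eq:ident} gives
\[
|y_{j_i}(z-T)|_k\lesssim|\omega_{j_i}|^{2k-j_i}|y_{j_i}|_{-k},\qquad0\le i\le m .
\]
A nonzero linear combination of these $m+1$ orthogonal functionals annihilates $S$. For large $j_0$, it violates \eqref{eq:H}.

2. Suppose that (P) holds and $\tau_0\in\mathcal T$. Apply Lemma~\ref{lem:dec} at $\tau_0$ with $a>\gamma$. By (a) and (P), the space $X^{\mathrm f}:=X^\ru\oplus X^\rc$ is finite-dimensional. The estimate \eqref{eq:ys} holds for every $\tau$. Thus $\tau\in\mathcal T$ if and only if no nonzero functional $y$ supported on $X^{\mathrm f}$ satisfies $yT(\tau)=zy$ and $yS(\tau)=0$ with $|z|\ge1$.

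At $\tau_0$, this shows that $yB\ne0$ for every left eigenvector $y$ of $A|_{X^{\mathrm f}}$ with eigenvalue in the closed right half-plane. Now let $\tau(\lambda-\lambda')\notin2\pi\ii\mathbb Z\setminus\{0\}$ for all $\lambda,\lambda'\in\sigma(A|_{X^{\mathrm f}})\cup\{0\}$. This excludes a locally finite set of periods. Each left eigenvector $y$ of $T(\tau)|_{X^{\mathrm f}}$ then satisfies $yA=\lambda y$ and $yS(\tau)=h(\lambda)yB$ for some $\lambda$ with $h(\lambda)\ne0$. Hence $\tau\in\mathcal T$.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Undamped diagonal system}\label{sec:diag}
Let $X=\ell^2$, $m=1$ and $A=\operatorname{diag}(\ii\omega_n)$ with real $\omega_n$. Let $B=(b_n)$ satisfy (A2). Then $T=\operatorname{diag}(z_n)$ and $S=(s_n)$, where
\[
z_n:=e^{\ii\omega_n\tau},\qquad s_n:=h(\ii\omega_n)b_n .
\]

\begin{proposition}\label{prop:diag}
The conditions of Theorem~\ref{thm:main} hold if and only if there are $c,\gamma>0$ such that
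\begin{equation}\label{eq:sep}
|s_n|\ge c\jb{\omega_n}^{-\gamma},\qquad\inf_{l\ne n}|z_n-z_l|\ge c\jb{\omega_n}^{-\gamma}\qquad\text{for all }n .
\end{equation}
If \eqref{eq:sep} holds and $\inf_n|b_n|>0$, then Theorem~\ref{thm:unbounded} applies to every $D_1\in\cL(\mathbb C^r,X_{-1})$.
\end{proposition}
\begin{proof}
Let $e_n$ be the coordinate functionals. Testing \eqref{eq:H} with $(y,z)=(e_n,z_n)$ and with $(y,z)=(e_n-(s_n/s_l)e_l,z_l)$ gives \eqref{eq:sep}.

Conversely, assume \eqref{eq:sep}. Take an integer $k\ge\gamma$, a functional $y=\sum_ly_le_l\in Y_k$ and $|z|\ge1$, and put $\Theta:=\Theta_k(y,z)$. At most one $n$ satisfies $|z-z_n|<c\jb{\omega_n}^{-\gamma}/2$. If there is none, then $\|y\|\lesssim\Theta$. Otherwise $\|y-y_ne_n\|\lesssim\Theta$, and hence $|y_ns_n|\lesssim\Theta$. This gives \eqref{eq:H}. The $n$th row of $D_1$ has norm $O(\jb{\omega_n})$. If $\inf_n|b_n|>0$, then the $n$th row of $G_i$ has norm $O(|s_n|)$ for each $i\ge1$, and \eqref{eq:match} follows.
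\end{proof}

The unperturbed system needs much less. Suppose only that the $z_n$ are distinct and that all $s_n\ne0$. Then $S$ is a cyclic vector for the unitary operator $T$, with singular spectral measure. For $F=-\|S\|^{-2}S^*T$, Clark's theorem \cite{Cl} shows that $T+SF$ is unitarily equivalent to the compressed shift on $H^2\ominus\vartheta H^2$ for an inner function $\vartheta$. The powers of this operator tend to zero strongly, so \eqref{eq:plant} with $D=0$ is strongly stable.

\subsection{String with boundary perturbation}\label{sec:string}
A string of length $\pi$ on an elastic foundation is controlled at one end and perturbed at the other:
\begin{equation}\label{eq:string}
\left\{
\begin{aligned}
&w_{tt}(\xi,t)=w_{\xi\xi}(\xi,t)-2w(\xi,t),&&0<\xi<\pi,\ t\ge0,\\
&w_\xi(\pi,t)=F\big(w(\cdot,j\tau),w_t(\cdot,j\tau)\big),&&j\tau\le t<(j+1)\tau,\\
&w_\xi(0,t)=c\int_0^\pi w(\xi,t)\,\dd\xi,&&t\ge0 .
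\end{aligned}
\right.
\end{equation}
This is a hyperbolic counterpart of the heated rod in \cite{W}. We take $X=H^1(0,\pi)\times L^2(0,\pi)$ with $\|(w,v)\|^2=\|w'\|_{L^2}^2+2\|w\|_{L^2}^2+\|v\|_{L^2}^2$. The generator $A$, with Neumann boundary conditions, is skew-adjoint. It has the orthonormal basis of eigenvectors $(\pm f_n/(\ii\omega_n),f_n)/\sqrt2$, $n\ge0$, with eigenvalues $\pm\ii\omega_n$. Here $\omega_n=\sqrt{n^2+2}$, and $f_n$ is $\cos n\xi$ normalized in $L^2$.

The control operator is $B=(0,\delta_\pi)$, whose coefficients $f_n(\pi)/\sqrt2$ are bounded above and below in modulus. Hence $\|S(t)\|^2\lesssim\sum_n\min\{t,1/\omega_n\}^2\lesssim t$, and (A2) holds. The perturbation is $D=cD_1H_0$, where
\[
D_1=(0,-\delta_0),\qquad H_0(w,v)=\int_0^\pi w\,\dd\xi .
\]
By the Carleson measure criterion \cite{HR}, $D_1$ is $L^2$-admissible. So $D$ is a Desch-Schappacher perturbation for every $c$; see \cite[Corollary~III.3.4]{EN}. The functional $H_0$ involves only the two modes with $n=0$, and hence it belongs to every $Y_K$.

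\begin{proposition}\label{prop:string}
For all but countably many $\tau>0$, some $F\in\cL(X,\mathbb C)$ makes \eqref{eq:string} with $c=0$ strongly stable. In contrast, there exist $F\in\cL(X,\mathbb C)$ and $c^*>0$ such that \eqref{eq:string} is strongly stable for all $c\in[0,c^*]$ if and only if $\tau/\pi$ is rational.
\end{proposition}
\begin{proof}
For all but countably many $\tau$, the points $e^{\pm\ii\omega_n\tau}$ are distinct and different from $1$. The first assertion thus follows from the last paragraph of Section~\ref{sec:diag}.

Let $\tau/\pi$ be rational. Each $\omega_n$ is irrational, since $n^2+2$ is never a square. For $n\ne l$, the numbers $\omega_n\pm\omega_l$ are irrational as well: their product is a nonzero integer, so if one were rational, then both would be, and so would $\omega_n$. Hence the points $e^{\pm\ii\omega_n\tau}$ are distinct, and none is a root of unity. Write
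\[
e^{\pm\ii\omega_n\tau}=e^{\pm\ii n\tau}e^{\pm\ii\eta_n\tau},\qquad\eta_n:=\frac2{\omega_n+n}.
\]
The first factor ranges over a finite group of roots of unity, while $\eta_n\downarrow0$ and $\eta_n-\eta_{n+1}\gtrsim\jb n^{-2}$. Thus $e^{\pm\ii\omega_n\tau}$ has distance $\gtrsim\jb n^{-2}$ from $1$ and from all the other points. This gives \eqref{eq:sep} with $\gamma=3$. Proposition~\ref{prop:diag} and Theorem~\ref{thm:unbounded} provide $F$ and $c^*$.

Let $\tau/\pi$ be irrational and $c>0$. The functions $\cos n\xi$, $n\ge1$, and $\cos(\sqrt c\,(\xi-\pi))$ satisfy both boundary conditions with zero input. They yield eigenvectors of $A_D$ with eigenvalues $\ii\omega_n$ and $\ii\sqrt{2+c}$. Since $\omega_n-n\to0$, the points $e^{\ii\omega_n\tau}$ are dense in the unit circle. Hence, for a dense set of $c>0$, there is $n\ge1$ with
\[
\tau\big(\omega_n-\sqrt{2+c}\,\big)\in2\pi\mathbb Z\setminus\{0\}.
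\]
For such $c$, the operator $T_D(\tau)$ has two independent eigenvectors for one eigenvalue of modulus one. For any $F$, a nonzero combination of them lies in $\ker F$. The solution starting from this combination does not tend to zero.
\end{proof}

\section{Conclusion}
Under (A1) and (A2), robust strong stabilizability by sampled-data feedback with finitely many inputs is equivalent to the Hautus test \eqref{eq:H}. When the test holds, the static feedback \eqref{eq:F} works for a whole ball of smoothing perturbations. When it fails, every such ball contains a plant that no controller with the same hold can stabilize. For undamped plants with unbounded spectrum, the second alternative occurs for almost every sampling period.

The order of smoothing and the decay exponent obtained here are not claimed to be optimal, and the matching condition \eqref{eq:match} is only shown to be sufficient. It also remains open whether nonperiodic sampling can restore robustness for undamped plants.

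\end{document}
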